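# On global collapse and a sharp high-dimensional annealing bound of the DA-EM algorithm for Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Keywords:** EM algorithm; Deterministic annealing EM (DA-EM); Gaussian mixtures; Global convergence; Parameter selection; High dimensions

## Abstract

When its annealing parameter $\beta$ is small, the deterministic annealing EM (DA-EM) algorithm can merge all $c$ components of a Gaussian mixture at the mass center. Yu, Chaomurilige and Yang proved that this collapsed state is locally stable for $\beta<1/\lambda$, where $\lambda$ is a spectral radius computed from the data, and proposed $1/\lambda$ as the lower bound for $\beta$. We pass from this local statement to global ones. For any data set with no large fraction on a hyperplane, we first prove collapse from every start with mixing proportions bounded below, once $\beta\lambda$ is below an explicit data-dependent constant. We then find the sharp constant for nearly balanced initial partitions of $n$ random points in $\mathbb R^s$, with $c$ fixed and $s^{1+\eta}\le n\le s^{2-\eta}$. The assumptions cover Gaussian mixtures with a common covariance and bounded separation. The constant is
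$$\kappa_c=\inf_{x>0}\Big(\frac xc+\frac{x}{e^x-1}\Big),$$
which equals $1$ for $c=2$, is smaller for $c\ge3$, and is asymptotic to $(\log c)/c$. With probability tending to one, every nearly balanced partition collapses below this threshold. Above it, all but a vanishing fraction of the partitions keep all their labels forever, under every nondecreasing annealing schedule.

## 1. Introduction

The EM algorithm of Dempster et al. [1] is the standard way to fit a Gaussian mixture, and its result depends on where it starts. To reduce this dependence, Ueda and Nakano [2] introduced the DA-EM algorithm, which tempers the posterior probabilities by an exponent $\beta$ and raises $\beta$ gradually to $1$. At high temperature the components tend to merge. Rose et al. [3] computed the temperature at which merged components with a fixed covariance split, Bonnaire et al. [4] followed the later splits, and Fukumizu et al. [5] studied the likelihood near duplicated components. For a fixed spherical covariance, Felix Arredondo et al. [6] gave a high-temperature condition under which the mass center is the only stationary point.

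For DA-EM with estimated proportions, means and covariances, Yu et al. [7] calculated the Jacobian matrix at the equal posterior probabilities. Its spectral radius has the form $\beta\lambda$, so this point is asymptotically stable when $\beta<1/\lambda$. They proposed the rule $\beta\ge1/\lambda$ for avoiding the mass center. However, their theorem concerns an unspecified neighborhood of one point, whereas DA-EM is usually started far away, for example from a k-means partition. It does not decide whether such a run collapses.

In high dimensions, an observation also has a strong influence on the component that contains it. Lederman et al. [8] showed that this makes almost every partition a fixed point of Lloyd's algorithm, for two clusters, large noise and dimension at least of order $n^3$. Balanov et al. [9] proposed a modification of EM that addresses the same effect.

In this paper, we first give global conditions for and against collapse that need no model for the data (Theorem 1). We then consider samples with $s^{1+\eta}\le n\le s^{2-\eta}$ from distributions that satisfy a concentration condition and a density bound. There we identify the sharp bound for nearly balanced initial partitions as $\kappa_c/\lambda$. With probability tending to one, all these partitions collapse below the bound (Theorem 2). Above it, almost all of them are retained forever, and each of them is retained up to $o(n)$ labels for $s^{\eta/2}$ iterations (Theorem 3). Finally, above $\min\{1,2\log c/(c-1)\}/\lambda$, no partition with proportions bounded below ever collapses (Theorem 4).

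In this regime the bound of [7] is therefore sharp for two components, and too large by the factor $1/\kappa_c\sim c/\log c$ for more. The number $c\kappa_c$ is known: up to normalization, it is the spinodal point of the mean-field Potts model [10]. Our contribution is to prove that it governs DA-EM.

Section 2 recalls the algorithms and describes the problem. Section 3 contains the theorems and their proofs. Section 4 gives examples, and Section 5 concludes.

## 2. The EM and DA-EM algorithms for Gaussian mixtures

Let $x_1,\dots,x_n\in\mathbb R^s$ not lie in one hyperplane, and let $c\ge2$. For $v\in\mathbb R^n$ put $\langle v\rangle=n^{-1}\sum_kv_k$ and $\|v\|^2=\langle v^2\rangle$, with products taken entrywise. A $c\times n$ matrix $z$ has rows $z_i$, columns $z_{\cdot k}$, and norms $\|z\|^2=\sum_i\|z_i\|^2$ and $\|z\|_\infty=\max_k|z_{\cdot k}|$, where $|\cdot|$ is the Euclidean norm. Let $\Psi$ be the set of such matrices whose columns are probability vectors.

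Given $z\in\Psi$, the M-step computes
$$\alpha_i=\langle z_i\rangle,\quad u_i=\frac{z_i}{\alpha_i},\quad \mu_i=\frac1n\sum_ku_{ik}x_k,\quad \Sigma_i=\frac1n\sum_ku_{ik}(x_k-\mu_i)(x_k-\mu_i)^T. \tag{1}$$
With $f$ the Gaussian density, the E-step returns
$$\theta^\beta(z)_{ik}=\frac{(\alpha_if(x_k|\mu_i,\Sigma_i))^\beta}{\sum_j(\alpha_jf(x_k|\mu_j,\Sigma_j))^\beta},\qquad 0<\beta\le1. \tag{2}$$
DA-EM iterates $\theta^\beta$ to convergence, increases $\beta$, and repeats. EM is the case $\beta=1$. If the first step is defined, so are all later ones, since (2) has positive entries.

Let $z^*$ have all entries $1/c$. A run $z^{t+1}=\theta^\beta(z^t)$ *collapses* if it converges to a matrix with equal, positive columns. All means then tend to the mass center. For $\beta<1$ the limit must be $z^*$, which stays fixed when $\beta$ is increased.

The map (2) is unchanged by an invertible affine transformation $x_k\mapsto y_k$. Put $\hat y_k=(1,y_k^T)^T$ and $\Phi_k=\hat y_k\hat y_k^T-I$. For $v\in\mathbb R^n$ and a symmetric matrix $A$ of order $s+1$, define
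$$M(v)=\frac1n\sum_kv_k\Phi_k,\qquad q_A(k)=\operatorname{tr}(A\Phi_k),\qquad Kv=\tfrac12q_{M(v)}. \tag{3}$$
The maps $v\mapsto M(v)$ and $A\mapsto q_A$ are adjoint. Hence
$$\|M(v)\|_F^2=2\langle vKv\rangle,\qquad \|q_A\|^2\le2\|K\|_{op}\|A\|_F^2. \tag{4}$$

Let $u\ge0$ have $\langle u\rangle=1$. Write $\ell(u)_k$ for the log density ratio at $y_k$ between the Gaussian fitted with weights $u$ and $N(0,I)$. The matrix $I+M(u)$ is the weighted second moment of the $\hat y_k$. With $M=M(u)$, the Schur complement formula gives
$$\ell(u)_k=-\tfrac12\log\det(I+M)+\tfrac12\hat y_k^TB\hat y_k,\qquad B=M(I+M)^{-1}.$$
Equivalently,
$$\ell(u)=\tfrac12q_B-\tfrac12\operatorname{tr}\psi(M),\qquad \psi(x)=\log(1+x)-\frac{x}{1+x}. \tag{5}$$
Let $\operatorname{sm}(h)_i=e^{h_i}/\sum_je^{h_j}$, applied to matrices column by column. Its derivative is $\operatorname{diag}(p)-pp^T$ with $p=\operatorname{sm}(h)$, and has norm at most $1/2$. Then
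$$\theta^\beta(z)=\operatorname{sm}\big(\beta[\log\alpha_i+\ell(u_i)]_{i\le c}\big). \tag{6}$$

Now let the $y_k$ have sample mean $0$ and sample covariance $I$, so that $M(\mathbf 1)=0$. Let $\lambda$ and $\lambda_-$ be the largest and smallest eigenvalues of $K$ on $\{v:\langle v\rangle=0\}$. Taking $q_A$ linear in (4) shows that $\lambda\ge1$. At a fixed point with equal, positive columns, differentiating (5) and (6) shows that the Jacobian acts on each row of a tangent matrix as
$$v\longmapsto\beta(\langle v\rangle+Kv). \tag{7}$$
Thus $\lambda$ is the number $\lambda_{\max}$ of [7], and the main result there reads as follows.

**Theorem of Yu et al.** ([7], Theorem 2). *If $\beta\lambda<1$, then $z^*$ is an asymptotically stable fixed point of $\theta^\beta$.*

Our problem is to decide for which $\beta$ a run collapses when it starts far from $z^*$.

## 3. Convergence theorems and parameter selection of the DA-EM based on global analysis

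We begin with deterministic data, standardized by their sample moments. Let $0<a\le1/(2c)$, and let $\gamma_a$ be the minimum of the smallest eigenvalue of $I+M(u)$ over $0\le u\le1/a$, $\langle u\rangle=1$. Then $\gamma_a\le1$. If every hyperplane contains fewer than $an$ data points, then $\gamma_a>0$ by compactness.

**Theorem 1.** *(i) If $0<\beta\lambda\le\gamma_aa^{3/2}/(3c)$, then $\|z^t-z^*\|\le(2c)^{-t}$ for every $z^0\in\Psi$ with all $\alpha_i\ge a$.*

*(ii) If $\beta\lambda_->1$, then a run can collapse only if the columns of $z^0$ are already equal.*

**Proof.** (i) Put $d_i=\|z_i-1/c\|$. Then $|\log(c\alpha_i)|\le d_i/a$ and $\|u_i-1\|\le\min\{d_i/a,a^{-1/2}\}$. We have $M(u_i)=M(u_i-1)$ and $0\le\psi(x)\le x^2/(1+x)$. So (4) and (5) give
$$\|\log(c\alpha_i)+\ell(u_i)\|\le\frac{d_i}a+\frac{\lambda}{\gamma_a}\big(\|u_i-1\|+\|u_i-1\|^2\big)\le\frac{3\lambda d_i}{\gamma_aa^{3/2}}.$$
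By (6), $\|\theta^\beta(z)-z^*\|\le\|z-z^*\|/(2c)$. Since $\|z-z^*\|\le1$, the new proportions are at least $1/(2c)\ge a$, and the estimate can be iterated.

(ii) Let $P$ subtract from each row its mean. If $Pz\ne0$, then $u_i\ne u_j$ for some $i,j$. As $\lambda_->0$, the two fitted Gaussians differ. The number $\langle(u_i-u_j)(\ell(u_i)-\ell(u_j))\rangle$ is the sum of their two Kullback–Leibler divergences, because each fit matches the first two weighted moments. It is positive, so $\ell(u_i)-\ell(u_j)$ is not constant and $P\theta^\beta(z)\ne0$.

On the other hand, $P\theta^\beta(z-Pz)=0$. Along a collapsing run, (7) therefore gives $\|Pz^{t+1}\|\ge(\beta\lambda_--o(1))\|Pz^t\|$. This is incompatible with $0\ne Pz^t\to0$. ∎

We next look for the sharp constant. From now on the data are independent and identically distributed, and we standardize them by the *population* mean and covariance. The objects in (3)–(6) refer to these $y_k$, while $\lambda$ and $\lambda_-$ keep their earlier meaning. We fix $c$, $\eta\in(0,1/2]$ and $L$, let $s\to\infty$, and assume the following in the rest of this section.

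- **(A1)** $s^{1+\eta}\le n\le s^{2-\eta}$.
- **(A2)** $\mathbb E\exp(|q_A(1)|/L)\le2$ for all symmetric $A$ with $\|A\|_F=1$.
- **(A3)** For every unit vector $w$, the variable $w^Ty_1$ has a density bounded by $L$.

Example 1 verifies (A2) and (A3) for a class of Gaussian mixtures. We write "whp" for "with probability tending to one". Constants $C$ may depend on $c,\eta,L$ and on the fixed numbers $a,\kappa$ below, but on nothing else. Put
$$\Lambda=\frac{s^2}{2n},\qquad\varepsilon=s^{-\eta/3}.$$

We use four standard facts.

- **(F1)** If $\xi_1,\dots,\xi_j$ are independent and centered, with $\mathbb Ee^{|\xi_k|/L}\le2$, then $\mathbb P(|\sum\xi_k|>C(\sqrt{jt}+t))\le2e^{-t}$ [11].
- **(F2)** Over a class of sets of VC dimension $D$, the expected largest difference between empirical and true probabilities is at most $C\sqrt{D/n}$ [11].
- **(F3)** Independent positive semidefinite matrices $X_r$ of order at most $n$ satisfy $\mathbb E\|\sum X_r\|_{op}\le2\|\sum\mathbb EX_r\|_{op}+C\log n\;\mathbb E\max_r\|X_r\|_{op}$ [12].
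- **(F4)** The symmetric matrices of order $s+1$, rank at most $r$ and Frobenius norm $1$ have a $1/4$-net of size at most $e^{Crs}$ [13].

Part (a) of the next lemma is a kernel concentration estimate of a known type [14,15]. We prove it under (A2) by the decoupling method presented in [16].

**Lemma 1.** *Fix $a\in(0,1)$. Statements (a)–(c) hold whp.*

*(a) $\|K-\Lambda I\|_{op}\le\varepsilon\Lambda$, and both $\lambda$ and $\lambda_-$ equal $(1+O(\varepsilon))\Lambda$.*

*(b) For all $v\in[-1,1]^n$, $\|M(v)^2\|_F\le C\varepsilon\sqrt\Lambda$ and $\|M(v)\|_{op}\le C(\|v\|^{1/2}+\varepsilon)$.*

*(c) $I+M(u)\succeq C^{-1}I$ whenever $0\le u\le1/a$ and $\langle u\rangle=1$.*

*(d) For large $s$ and each fixed $v\in[-1,1]^n$, $\|M(v)\|_{op}\le\varepsilon$ with probability at least $1-2e^{-s}$.*

**Proof.** The matrix $G=nK$ has entries $\frac12\operatorname{tr}(\Phi_k\Phi_r)$, and $G_{kk}=(|y_k|^4+s)/2$. Applying (A2) to $q_I(k)=|y_k|^2-s$ gives
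$$\mathbb E\max_k|G_{kk}-s^2/2|\le Cs^{3/2}\log^2n.$$
The off-diagonal part $G'$ is four times the average of the blocks $G_{U,U^c}$, padded with zeros, over all $U\subset\{1,\dots,n\}$. Fix $U$ and condition on its points. The columns $\xi_r$ of the block are independent, and (A2) gives
$$\|\mathbb E\xi_r\xi_r^T\|_{op}\le C\|G_{U,U}\|_{op},\qquad\mathbb E\max_r|\xi_r|^2\le C\log^2n\sum_{k\in U}G_{kk}.$$
By (F3) and Jensen's inequality, $X=(\mathbb E\|G'\|_{op}^2)^{1/2}$ satisfies $X^2\le CnX+Cns^2\log^3n$. Thus $X\le C(n+s\sqrt n\log^{3/2}n)=o(\varepsilon s^2)$. Markov's inequality proves the first claim of (a).

Let $|M|_r$ be the Euclidean norm of the $r$ eigenvalues of $M$ that are largest in modulus. It is the maximum of $\operatorname{tr}(AM)$ over the set in (F4). It is at most twice the maximum over the net, since a symmetric matrix of rank at most $2r$ splits orthogonally into two of rank at most $r$. If $v\in[-1,1]^n$ is fixed and has at most $j$ nonzero entries, (F1) therefore gives
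$$\mathbb P\big(|M(v)|_r>C(\sqrt{jt}+t)/n\big)\le2e^{Crs-t}. \tag{8}$$
Taking $r=1$ and $t=Cs$ proves (d).

The sample-standardized vectors are $Q\hat y_k$, where $Q^TQ=(I+M(\mathbf 1))^{-1}=I+O(\varepsilon)$ by (d). When $\langle v\rangle=0$, this change of coordinates replaces $M(v)$ by $QM(v)Q^T$. Together with (4), this completes (a).

For (b), take $r=\lfloor n/s\rfloor$ and $t=Cn$ in (8), and sum over all sign vectors. By convexity, whp $|M(v)|_r\le C$ on $[-1,1]^n$. All other eigenvalues are then at most $C/\sqrt r$ in modulus. Hence
$$\|M(v)^2\|_F\le C+Cr^{-1/2}\|M(v)\|_F\le C\varepsilon\sqrt\Lambda.$$
Next take $r=1$ and $t=Cs+2j\log(2en/j)$. Sum over $j$ and over the at most $(2en/j)^j$ vectors in $\{0,\pm1\}^n$ with $j$ nonzero entries. By convexity, whp $\|M(v)\|_{op}\le C(s/n+\sqrt{j/n})$ for every $v\in[-1,1]^n$ with $j$ nonzero entries. A general $v$ has at most $n\|v\|$ entries exceeding $\|v\|^{1/2}$ in modulus. Applying the bound to these entries, and to the others after rescaling, proves (b).

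For (c), let $(w_0,w)$ be a unit vector and $0<t\le1/4$. The slab $|w_0+w^Ty|\le t$ has probability at most $2L\sqrt t$ if $|w|\ge\sqrt t$, by (A3). Otherwise it has probability at most $4t$, by Chebyshev's inequality. Choose $t$ so that both bounds are at most $a/4$. Slabs have VC dimension $O(s)$, so by (F2), whp each of these slabs contains at most $an/2$ points. Its $u$-weight is then at most $1/2$, and so $I+M(u)\succeq(t^2/2)I$. ∎

We can now simplify the DA-EM map uniformly in $z$. For $z\in[0,1]^{c\times n}$, whose columns need not sum to one, define
$$H(z)_i=\frac{\log\alpha_i+\ell(u_i)}{\Lambda},\qquad H_0(z)_i=u_i-\tfrac12\|u_i\|^2.$$
Thus $\theta^\beta(z)=\operatorname{sm}(\beta\Lambda H(z))$, while $H_0$ does not involve the data.

**Lemma 2.** *On the event of Lemma 1(a)–(c), the following hold whenever all $\alpha_i\ge a$.*

*(a) $\|H(z)-H_0(z)\|\le C\varepsilon$ and $|\Lambda^{-1}\operatorname{tr}\psi(M(u_i))-\|u_i\|^2|\le C\varepsilon$.*

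*(b) If all $\|M(u_i)\|_{op}\le\rho\le1/2$, the derivative of $H-H_0$ at $z$ has norm at most $C(\rho+\varepsilon)$.*

**Proof.** Write $u=u_i$ and $M=M(u)$, so that $\|M\|_F\le C\sqrt\Lambda$. Since $B-M=-M^2(I+M)^{-1}$, Lemma 1 and (4) give $\|q_B-q_M\|\le C\varepsilon\Lambda$. Also $q_M/2=Ku=\Lambda u+O(\varepsilon\Lambda)$.

On the spectrum of $M$ we have $|\psi(x)-x^2/2|\le C|x|^3$. Moreover, $\operatorname{tr}|M|^3\le\|M\|_F\|M^2\|_F\le C\varepsilon\Lambda$ and $\frac12\operatorname{tr}M^2=\Lambda\|u\|^2+O(\varepsilon\Lambda)$. With (5) and $\Lambda^{-1}\le C\varepsilon$, this proves (a).

For a direction $v$ put $D=M(v)$. The derivative of (5) in this direction is
$$\tfrac12q_{(I+M)^{-1}D(I+M)^{-1}}-\tfrac12\operatorname{tr}\big(M(I+M)^{-2}D\big).$$
Replacing the inverses by $I$ changes this by $O(\rho\Lambda\|v\|)$. What remains is
$$Kv-\langle uKv\rangle=\Lambda(v-\langle uv\rangle)+O(\varepsilon\Lambda\|v\|).$$
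Here $v-\langle uv\rangle$ is the derivative of $u-\frac12\|u\|^2$. The maps $z_i\mapsto u_i$ and $z_i\mapsto\log\alpha_i$ have bounded derivatives, so (b) follows. ∎

A *partition* is a labeling $\sigma\in\{1,\dots,c\}^n$, with cluster sizes $n_i$. It is *$\delta$-balanced* if $|cn_i/n-1|\le\delta$ for all $i$. Put
$$Z(m)_{ik}=\frac{1-m}c+m\,\mathbf 1\{\sigma_k=i\},\qquad0\le m\le1.$$
Starting from $\sigma$ means $z^0=Z(1)$. Note that $Z(0)=z^*$.

Until the end of the proof of Theorem 3 we take $a=1/(2c)$, $\delta$ a small constant, and $s$ so large that $\varepsilon\le\delta$. Let $\langle v\rangle_\sigma$ be the average of the $c$ cluster means of $v$. Define $H_\sigma$ like $H_0$, with every average replaced by $\langle\cdot\rangle_\sigma$. If $\sigma$ is $\delta$-balanced, the weights of the two averages differ by factors $1+O(\delta)$. So, where all $\alpha_i\ge a$, the entries of $H_\sigma-H_0$ and the norm of its derivative are $O(\delta)$. In particular,
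$$e_\sigma:=H-H_\sigma\quad\text{satisfies}\quad\|e_\sigma(z)\|\le C\delta. \tag{9}$$
Direct substitution gives
$$\operatorname{sm}\big(\tfrac bcH_\sigma(Z(m))\big)=Z(g(bm)),\qquad g(x)=\frac{e^x-1}{e^x+c-1}. \tag{10}$$
This is the mean-field Potts recursion, and it leads to the constant
$$\kappa_c=\frac1c\inf_{x>0}\frac{x}{g(x)}=\inf_{x>0}\Big(\frac xc+\frac x{e^x-1}\Big). \tag{11}$$

**Theorem 2.** *Assume (A1)–(A3) and fix $\kappa<\kappa_c$. There is $\delta>0$ such that whp, for every $\beta\le\kappa/\lambda$, the run converges geometrically to $z^*$ from every $\delta$-balanced partition and from every $z^0\in\Psi$ with $\|z^0-z^*\|\le\delta$.*

**Proof.** Fix $\omega\in(\kappa/\kappa_c,1)$. By Lemma 1(a), whp $b:=c\beta\Lambda\le\omega c\kappa_c$. Write $\operatorname{osc}h=\max_ih_i-\min_ih_i$. Shifting $h$ so that its minimum is zero shows that
$$\operatorname{osc}\operatorname{sm}(h)\le g(\operatorname{osc}h)\le\frac{\operatorname{osc}h}{c\kappa_c}. \tag{12}$$
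Let $d(z)$ be the root mean square of $\operatorname{osc}z_{\cdot k}$ over $k$, and let $V(z)=d(z)+\operatorname{osc}\alpha$. On $\Psi$, both are comparable to $\|z-z^*\|$.

Suppose that $d=d(z)$ is small. By Lemma 1(b), and Lemma 1(d) with $v=\mathbf 1$, we have $\|M(u_i)\|_{op}\le C(\sqrt d+\varepsilon)$ on the segment from $z^*$ to $z$. Lemma 2(b) applies along this segment. The rows of $(H-H_0)(z^*)$ are identical, so they do not affect $\operatorname{sm}$. Also $H_0(z)_i=\frac12+c(z_i-\alpha_i)+O(d^2)$ in the norm $\|\cdot\|$. Hence $z^+=\theta^\beta(z)$ satisfies
$$z^+_{\cdot k}=\operatorname{sm}\big(b(z_{\cdot k}-\alpha)+r_{\cdot k}\big),\qquad\|r\|\le C(\sqrt d+\varepsilon)d.$$
By (12), $d(z^+)\le\omega V(z)+C\|r\|$. The vectors $z_{\cdot k}-\alpha$ average to zero, and $\operatorname{sm}$ has bounded second derivatives. So $\operatorname{osc}\alpha^+\le C(\|r\|+d^2)$, and
$$V(z^+)\le\big(\omega+C\sqrt{V(z)}+C\varepsilon\big)V(z).$$
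Thus there is a constant $r_0>0$ such that every start with $\|z^0-z^*\|\le r_0$ converges geometrically to $z^*$.

For a partition, put $m_0=1$ and $m_{t+1}=g(bm_t)$, so that $m_t\le\omega^t$. Choose a constant $T$ with $\omega^T\le r_0/2$. The map $H_\sigma$ is Lipschitz where all $\alpha_i\ge a$. For small $\delta$, (9), (10) and induction give $\|z^t-Z(m_t)\|\le C^t\delta$ for $t\le T$, which also keeps all $\alpha_i\ge a$. It remains to take $\delta\le r_0$ with $C^T\delta\le r_0/2$. ∎

The partition in Theorem 2 may depend on the data. To prove that $\kappa_c$ is sharp, we must show that above it the orbits of (10) are stable against all small perturbations, including those that break the symmetry between clusters.

Give $c\times n$ matrices the inner product $(W,W')_\sigma=\sum_i\langle W_iW_i'\rangle_\sigma$. With $u=cZ(m)$, define the operator $R_m$ and its adjoint by
$$(R_mW)_i=W_i-\langle u_iW_i\rangle_\sigma,\qquad(R_m^*W)_i=W_i-u_i\langle W_i\rangle_\sigma.$$
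The range of $R_m^*$ is $\mathcal W=\{W:\langle W_i\rangle_\sigma=0\text{ for all }i\}$. Let $S_m$ multiply column $k$ by $\operatorname{diag}(p)-pp^T$, where $p=Z(m)_{\cdot k}$. If $\Pi$ is the orthogonal projection of $\mathbb R^c$ onto $\mathbf 1^\perp$ and $\sigma_k=j$, then
$$h^T(\operatorname{diag}(p)-pp^T)h=\sum_{i<l}p_ip_l(h_i-h_l)^2=\frac{1-m}c\big(|\Pi h|^2+cm(\Pi h)_j^2\big). \tag{13}$$
So $S_m$ has norm $\nu(m)=(1-m)(1+(c-1)m)/c$. Differentiating $g$ gives $g'(x)=\nu(g(x))$.

**Lemma 3.** *On $\mathcal W$, the operator $R_m^*S_mR_m$ has norm at most $\nu(m)$ for the inner product $(\cdot,\cdot)_\sigma$.*

**Proof.** The operator is self-adjoint and positive semidefinite. It preserves the matrices whose columns are constant on each cluster, and also their orthogonal complement. On the complement $R_m$ is the identity, and the claim is clear.

We may therefore identify $W$ with a $c\times c$ matrix with zero row sums. Column $j$ of $R_mW$ is $h_j=W_{\cdot j}-m\operatorname{diag}W$, where $\operatorname{diag}W$ is the vector of diagonal entries. By (13), it suffices to prove
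$$Y:=\sum_j\big(|\Pi h_j|^2+cm(\Pi h_j)_j^2\big)\le(1+(c-1)m)\|W\|_F^2.$$
Write $W=V+\mathbf 1w^T$ with $V=\Pi W$. Then $w\perp\mathbf 1$, the row and column sums of $V$ vanish, and $\|W\|_F^2=\|V\|_F^2+c|w|^2$.

Write $\operatorname{diag}V=d_0\mathbf 1+d$ with $d\perp\mathbf 1$. The entry $V_{jj}$ is the inner product of $V$ with $\Pi_{\cdot j}\Pi_{\cdot j}^T$. The Gram matrix of these $c$ matrices has eigenvalue $(c-1)/c$ on $\mathbf 1$ and $(c-2)/c$ on $\mathbf 1^\perp$. Hence
$$(c-1)\|V\|_F^2\ge c\Big(cd_0^2+\frac{c-1}{c-2}|d|^2\Big). \tag{14}$$
For $c=2$ we have $d=0$, and all terms containing $d$ are omitted.

With $f=d+w$ we have $\Pi h_j=V_{\cdot j}-mf$. Expanding gives
$$Y=\|V\|_F^2+cm(cd_0^2+|d|^2)+cm^2\big((1+m)|f|^2-2d^Tf\big).$$
The last bracket is at most $2w^Tf\le c|w|^2+|d|^2/(c-2)$. Using $m^2\le m$ and (14), we obtain
$$Y\le(1+(c-1)m)\|V\|_F^2+c^2m|w|^2.$$
Since $cm\le1+(c-1)m$, the claim follows. ∎

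Fix $\kappa>\kappa_c$ and put $b_*=c(\kappa+\kappa_c)/2$. Let $x_*$ be the largest solution of $x/g(x)=b_*$, and put $m_*=g(x_*)$. The function $x/g(x)=x+cx/(e^x-1)$ is convex and takes a value below $b_*$ to the left of $x_*$. Its derivative is therefore positive on $[x_*,\infty)$. As $xg'(x)/g(x)\to0$ at infinity, it follows that
$$\tau_0:=\sup_{x\ge x_*}xg'(x)/g(x)<1.$$

A *program* consists of a number $m_0\in[m_*,1]$ and a nondecreasing sequence $b_t\in[b_*,c\Lambda]$. It determines
$$m_{t+1}=g(b_tm_t)\ge m_*,\qquad Z^t=Z(m_t),\qquad F_t(z,e)=\operatorname{sm}\big(\tfrac{b_t}c(H_\sigma(z)+e)\big).$$

**Lemma 4.** *There are constants $\rho_0>0$, $\tau<1$ and $C$ with the following property, for every program and every $\frac12$-balanced partition. Let $z^0=Z^0$ and $z^{t+1}=F_t(z^t,e^t)$, where $\|e^t\|_\infty\le\rho\le\rho_0$.*

*(a) $\|z^t-Z^t\|_\infty\le C\rho$ and $\|z^t-Z^t\|\le C\max_{j<t}\|e^j\|$.*

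*(b) Let $(\tilde z^t,\tilde e^t)$ be another such sequence, with $\|e^t-\tilde e^t\|\le\rho_0\|z^t-\tilde z^t\|+\zeta$ for $t\ge t_0$. Then for $t\ge t_0$,*
$$\|z^t-\tilde z^t\|\le C\big(\tau^{t-t_0}\|z^{t_0}-\tilde z^{t_0}\|+\zeta\big).$$

**Proof.** Write $R_t,S_t$ for $R_{m_t},S_{m_t}$. The derivative of $F_t$ in $z$ at $(Z^t,0)$ is $A_t=b_tS_{t+1}R_tR_t^*$. Since $b_tm_t\ge x_*$,
$$b_t\nu(m_{t+1})=b_tg'(b_tm_t)\le\tau_0\,m_{t+1}/m_t. \tag{15}$$
By Lemma 3, the operator $b_tR_{t+1}^*S_{t+1}R_t$ on $\mathcal W$ has norm at most
$$\tau_0\,(m_{t+1}/m_t)\,(1+C|m_{t+1}-m_t|).$$
Once $m_{t+1}\ge m_t$, the sequence remains nondecreasing, so its total variation is at most $2$. Regrouping the factors of a product therefore gives
$$\|A_{t-1}\cdots A_j\|\le C\tau_0^{t-j}. \tag{16}$$
This holds for the norm of $(\cdot,\cdot)_\sigma$, and hence for $\|\cdot\|$. It also holds for $\|\cdot\|_\infty$. Indeed, on the matrices that are constant on clusters the norms are equivalent. On the orthogonal complement, $A_t=b_tS_{t+1}$ acts column by column and (15) applies. Both subspaces are invariant, and the projections onto them are bounded in $\|\cdot\|_\infty$.

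Suppose that $\|z-Z^t\|_\infty$ and $\|e\|_\infty$ are at most a small constant $\rho_1$. In column $k$ of $H_\sigma(z)+e$, entry $\sigma_k$ then exceeds the others by at least $m_*$. At such columns the first two derivatives of $h\mapsto\operatorname{sm}(b_th/c)$ are bounded by $Cb_t^2e^{-b_tm_*/c}\le C$. Thus $D_zF_t=A_t+O(\rho_1)$ and $D_eF_t=O(1)$ in both operator norms, uniformly in $b_t$.

The difference $\xi^t$ of two sequences in this region therefore satisfies, in either norm,
$$\|\xi^{t+1}-A_t\xi^t\|\le C\rho_1\|\xi^t\|+C\|e^t-\tilde e^t\|.$$
By (16), $\|\xi^t\|\le Y_t$, where $Y_{t_0}=C\|\xi^{t_0}\|$ and
$$Y_{t+1}=(\tau_0+C\rho_1)Y_t+C\|e^t-\tilde e^t\|.$$
Choose $\rho_1$, and then $\rho_0$ much smaller, so that $\tau=\tau_0+C\rho_1+C\rho_0<1$. Comparison with $(Z^t,0)$ proves (a), and shows inductively that the sequence stays in the region. The same recursion then proves (b). ∎

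A *schedule* is a sequence $\kappa/\lambda\le\beta_0\le\beta_1\le\dots\le1$, which may depend on the data. Its run is $z^{t+1}=\theta^{\beta_t}(z^t)$. We say that point $k$ *keeps its label* at time $t$ if
$$z^t_{\sigma_kk}\ge z^t_{ik}+m_*/2\qquad\text{for all }i\ne\sigma_k. \tag{17}$$

**Theorem 3.** *Assume (A1)–(A3) and fix $\kappa>\kappa_c$. There is $\delta>0$ such that the following hold.*

*(i) Whp, for every schedule and every $\delta$-balanced initial partition, all but $o(n)$ points keep their labels at all times $t\le s^{\eta/2}$.*

*(ii) Fix a $\delta$-balanced initial partition independently of the data. Whp, for every schedule, all points keep their labels at all times and the run converges. The failure probability tends to zero uniformly in the partition.*

**Proof.** By Lemma 1(a), whp $m_0=1$ and $b_t=c\beta_t\Lambda$ form a program for every schedule. The run is $z^{t+1}=F_t(z^t,e_\sigma(z^t))$.

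(i) Let $\mathcal B_t$ be the set of $k$ such that $|(H-H_0)(z^j)_{\cdot k}|>\delta$ for some $j<t$. As long as all proportions have been at least $a$, Lemma 2(a) gives
$$|\mathcal B_t|\le Ct\varepsilon^2n/\delta^2\le Cs^{-\eta/6}n/\delta^2=o(n).$$
Define $\tilde z^0=z^0$ and $\tilde z^{t+1}=F_t(\tilde z^t,\tilde e^t)$, where $\tilde e^t$ equals $H(z^t)-H_\sigma(\tilde z^t)$ outside $\mathcal B_{t+1}$ and is zero on $\mathcal B_{t+1}$. Then $\tilde z^t$ and $z^t$ agree outside $\mathcal B_t$. Their row means and mean squares differ by $o(1)$, so $\|\tilde e^t\|_\infty\le C\delta$.

Lemma 4(a) gives $\|\tilde z^{t+1}-Z^{t+1}\|_\infty\le C\delta$. For small $\delta$, this implies (17) outside $\mathcal B_{t+1}$ and keeps the proportions of $z^{t+1}$ at least $a$. Induction proves (i).

(ii) We truncate the error and show that the truncation never acts. For this we use leave-one-out sequences, as in [17].

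*Step 1: truncation.* Work on the event of Lemma 1(a)–(c), together with (d) for the $c$ cluster indicators. Let $\mathcal T$ be the convex set of $z\in[0,1]^{c\times n}$ with $\|z-Z(m)\|\le C_1\delta$ for some $m\in[0,1]$. Here $C_1$ is a large constant, chosen before $\delta$. On $\mathcal T$ all $\alpha_i\ge a$, and $\|M(u_i)\|_{op}\le C\sqrt\delta$ by Lemma 1(b) and (d). Lemma 2(b) gives
$$\|e_\sigma(z)-e_\sigma(z')\|\le C\sqrt\delta\,\|z-z'\|\qquad(z,z'\in\mathcal T). \tag{18}$$

Put $\rho=\delta^{1/4}$. Let $[e]$ be the result of projecting each column of $e$ onto the ball of radius $\rho$. For any program, define the truncated run by
$$z^0=Z^0,\qquad z^{t+1}=F_t(z^t,[e_\sigma(z^t)]).$$
By (9), Lemma 4(a) and induction, $\|z^t-Z^t\|\le C\delta$ with $C$ independent of $C_1$. We take $C_1\ge2C$, so that the run stays in $\mathcal T$.

*Step 2: one fixed program.* Fix a deterministic program, a time $t$ and an index $k$. Let $W^\circ$ denote $W$ with column $k$ set to zero. Define
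$$\tilde z^0=Z^0,\qquad\tilde z^{j+1}=F_j\big(\tilde z^j,[e_\sigma((\tilde z^j)^\circ)]^\circ\big).$$
This sequence is defined almost surely by (A3), and it does not depend on $y_k$. As in Step 1, on our event $\tilde z^j$ and $(\tilde z^j)^\circ$ stay in $\mathcal T$.

By (18), the errors of the two sequences differ by at most $C\sqrt\delta\|z^j-\tilde z^j\|+Cn^{-1/2}$. Lemma 4(b) gives $\|z^t-w\|\le Cn^{-1/2}$, where $w=(\tilde z^t)^\circ$. Using (18) again, with $\|\cdot\|_\infty\le\sqrt n\|\cdot\|$, we get
$$|e_\sigma(z^t)_{\cdot k}-e_\sigma(w)_{\cdot k}|\le C\sqrt\delta.$$

Since $w_{ik}=0$, (5) and Lemma 2(a) give
$$e_\sigma(w)_{ik}=\frac{q_B(k)}{2\Lambda}+O(\delta),$$
where $B$ is the matrix in (5) for row $i$ of $w$. It is independent of $y_k$. By (A2), the unconditional probability that $|q_B(k)|>\Lambda^{1/4}\|B\|_F$ is at most $2\exp(-\Lambda^{1/4}/L)$. On our event, $\|B\|_F\le C\sqrt\Lambda$. Summing over $i$ and $k$, we conclude that
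$$\|e_\sigma(z^t)\|_\infty\le C\sqrt\delta, \tag{19}$$
apart from a further event of probability at most $2cn\exp(-\Lambda^{1/4}/L)$.

*Step 3: all programs and times.* Let $N=\lceil\log^2n\rceil$. Consider the programs of at most $N$ steps in which $m_0-m_*$ and all $b_j-b_*$ are multiples of $n^{-2N}$. There are $\exp(O(\log^5n))$ of them. Since $\Lambda\ge s^\eta/2$, whp (19) holds for all of them.

Now take any program and any time $t$. If $t>N$, compare the truncated run with the one restarted from $Z^{t-N}$ at time $t-N$. The latter is a sequence as in Lemma 4, with zero errors before that time. By (18) and Lemma 4(b), the two states at time $t$ differ by at most $C\tau^N\le1/n$.

So in all cases $z^t$ is within $1/n$ of the end of a truncated run of at most $N$ steps. Round the parameters of that run down to the grid. On $\mathcal T$, a truncated step is Lipschitz in $(z,b)$ with constant $C\Lambda\le n$. Rounding therefore moves the end by at most $C(N+1)n^{-N}\le1/n$.

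By (18), the bound (19) now holds for every program and every time. For small $\delta$ we have $C\sqrt\delta<\rho$, so the truncated run of a schedule is its DA-EM run. Lemma 4(a) gives $\|z^t-Z^t\|_\infty\le C\rho\le m_*/4$, which implies (17).

Finally, $b_t$ and $m_t$ converge, being bounded and eventually monotone. For any fixed $j$, the state at time $t$ of the run restarted from $Z^{t-j}$ therefore converges as $t\to\infty$. It is within $C\tau^j$ of $z^t$. Hence $z^t$ is a Cauchy sequence. ∎

By continuity, (17) also holds in (ii) when each temperature is iterated to convergence.

**Corollary 1.** *Assume (A1)–(A3) and fix $\kappa>\kappa_c$. Whp, all but $o(c^n)$ of the $c^n$ initial partitions keep all their labels forever under every schedule. In particular, whp $\theta^\beta$ has at least $(1-o(1))c^n$ fixed points for every $\beta\in[\kappa/\lambda,1]$, including the EM case $\beta=1$.*

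**Proof.** All but $o(c^n)$ partitions are $\delta$-balanced. By Theorem 3(ii), the expected number of these that fail is $o(c^n)$, and Markov's inequality applies. Under a constant schedule, the others converge to fixed points, which are distinct by (17). ∎

Theorems 2 and 3 identify $\kappa_c/\lambda$ as the sharp lower bound for avoiding collapse from nearly balanced partitions. The last theorem shows that a constant of the same order excludes collapse for all time, even for unbalanced and data-dependent partitions.

**Theorem 4.** *Assume (A1)–(A3). Fix $a>0$ and*
$$\kappa>\bar\kappa_c:=\min\Big\{1,\frac{2\log c}{c-1}\Big\}.$$
*Whp, for every $\beta\in[\kappa/\lambda,1]$, no run of $\theta^\beta$ from a partition with all $n_i\ge an$ collapses.*

**Proof.** If $\kappa>1$, then whp $\beta\lambda_->1$ by Lemma 1(a), and Theorem 1(ii) applies.

Otherwise $\kappa>2\log c/(c-1)$. The two steps of DA-EM alternately maximize the negative free energy [2,18]. Hence
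$$J(z)=-\sum_i\langle z_i\log z_i\rangle+\beta\Lambda\sum_i\langle z_iH(z)_i\rangle$$
does not decrease along a run. For a partition, $\sum_i\langle z_iH_0(z)_i\rangle=c/2$. So $J(z^0)\ge\beta\Lambda(c/2-C\varepsilon)$ by Lemma 2(a). At a matrix with equal, positive columns, the same lemma applied to $u=\mathbf 1$ gives
$$J\le\log c+\beta\langle\ell(\mathbf 1)\rangle\le\log c+\beta\Lambda(1/2+C\varepsilon).$$
Collapse would force $\beta\Lambda(c-1-C\varepsilon)\le2\log c$. By Lemma 1(a), this is false for large $s$. ∎

## 4. Numerical examples

The examples below verify the assumptions and evaluate the constants. They involve no simulation.

**Example 1.** Consider a mixture of any number of Gaussians $N(\mu_j,\Sigma_j)$, with arbitrary proportions. Suppose that, in some affine coordinates and for a fixed $R$,
$$|\mu_j|\le R,\qquad\|\Sigma_j-I\|_F\le R,\qquad\Sigma_j\succeq R^{-1}I.$$
The covariance $\Gamma$ of the mixture satisfies $\Gamma\succeq R^{-1}I$ and $\|\Gamma-I\|_F\le R+R^2$. So bounds of the same kind hold after standardization.

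Given the component, $q_A(1)$ is a quadratic polynomial in Gaussian variables, with mean and standard deviation $O(\|A\|_F)$. By Gaussian hypercontractivity its $L^p$ norms are $O(p\|A\|_F)$, which gives (A2). Every unit projection is a mixture of Gaussians with variances bounded below, which gives (A3). In particular, the results cover all mixtures with a common covariance and bounded Mahalanobis distances between the means.

**Example 2.** The function minimized in (11) is convex, with limit $1$ and slope $1/c-1/2$ at zero. Thus $\kappa_2=1$ and $\kappa_c<1$ for $c\ge3$. Considering $x\le\log c$ and $x\ge\log c$ separately gives $\kappa_c\ge(\log c)/c$. The choice $x=\log c+\log\log c$ then shows that $\kappa_c\sim(\log c)/c$. Table 1 lists some values.

**Table 1.** Thresholds for $\beta\lambda$.

| $c$ | 2 | 3 | 4 | 5 | 10 | 20 | 100 |
|---|---|---|---|---|---|---|---|
| Local bound of [7] | 1 | 1 | 1 | 1 | 1 | 1 | 1 |
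| $\kappa_c$ (Theorems 2 and 3) | 1 | 0.915 | 0.805 | 0.713 | 0.456 | 0.274 | 0.075 |
| $\bar\kappa_c$ (Theorem 4) | 1 | 1 | 0.924 | 0.805 | 0.512 | 0.315 | 0.093 |

For instance, take $c=10$ under (A1)–(A3). The point $z^*$ is asymptotically stable at both $\beta=0.4/\lambda$ and $\beta=0.6/\lambda$, so the Jacobian criterion does not distinguish them. Whp, every nearly balanced partition collapses at the first value and none collapses at the second.

## 5. Conclusions

We have extended the local criterion of Yu et al. [7] to statements about runs that start far from the mass center. For deterministic data with $\gamma_a>0$, an explicit multiple of their bound forces collapse from every start with proportions at least $a$. Under (A1)–(A3), the sharp multiple for nearly balanced partitions is $\kappa_c$. In that regime, avoiding the mass center does not produce a useful clustering: from a random partition, DA-EM at a fixed $\beta$ whp merges the components below the threshold and returns the initial labels above it.

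Three questions remain open. For data-dependent balanced partitions with $\kappa_c<\beta\lambda\le\bar\kappa_c$, we control the run for only $s^{\eta/2}$ iterations. We have not determined the exact threshold of a given unbalanced partition. Finally, for $n$ of order $s^2$ or larger only Theorem 1 applies, and we do not claim that its constant is sharp.
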